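# Two Doors: A Short Proof that the Discrete Blindfolded Traveler's Problem is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the complexity of the Blindfolded Traveler's Problem (BTP), in which an agent learns whether an edge is blocked only by trying it. Saund, Choudhury, Srinivasa and Berenson showed that the decision problem is NP-complete when the prior is an explicit list of worlds and every blockage lies at the far end of its edge. Their proof relies on the hardness of constructing optimal decision trees. We prove the same theorem directly from satisfiability. Literals become vertices, each clause becomes the obstacle set of one world, and one further world has no blocked literal. A choice between two doors tests whether the traveler can tell this world from the others. The reduction uses an acyclic graph, weights 0 and 1, a uniform prior and a budget of 1. Changing only the directions, weights, probabilities and budget gives hardness for undirected graphs with positive weights.

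## 1 Introduction

We study how hard it is to plan a route when obstacles can be found only by bumping into them. Saund et al. [1] introduced BTP to model a robot arm guided by contact alone. Their Theorem 1 states that the discrete decision version, with an explicitly listed prior, is NP-complete.

Their proof encodes the Optimal Decision Tree problem. It translates decision trees into policies and back, compares their expected costs, and argues that the traveler should identify the world before heading for the goal. The hardness of that source problem is a separate theorem, due to Hyafil and Rivest [2]. This leads to the question:

> Can the hardness of BTP be read directly from a Boolean formula?

Our main observation is that *the traveler need not identify the world, because learning one bit about it is already hard*. Let a path choose one literal for each variable, and let the literals of some clause be obstacles. The path meets an obstacle exactly when its assignment satisfies that clause. We therefore only need to charge the traveler for not knowing whether any literal is blocked, and two doors before the goal do this.

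This paper provides:

- A proof that discrete BTP with an explicit prior is NP-complete. Its only outside ingredient is the NP-completeness of satisfiability, and the reduction uses nothing about the probabilities except that they are positive. (Section 4.1)
- A variant of the reduction for the same problem on undirected graphs with positive weights, using a nonuniform prior. (Section 4.2)

## 2 Related Work

BTP is a relative of the Canadian Traveler's Problem (CTP) [3], where the traveler sees the edges at its current vertex without trying them. Lim et al. [4] proved NP-completeness of the Bayesian CTP, and the analysis in [1] is modeled on theirs. Our argument for membership in NP uses the same idea as [1], a policy tree of polynomial size. We add an explicit bound on the moves made between informative observations. The simplification is in the hardness proof.

Hardness can also be obtained from search problems. Hiding a single exit at a random vertex gives a reduction from Hamiltonian Path. We recall this argument from Polychronopoulos and Tsitsiklis [5], who treat a related model with listed scenarios. Joining start and goal by parallel unit edges gives min-sum set cover [6]. Both routes rest on the hardness proof of an intermediate problem, and both compare sums of costs over the worlds. Our reduction needs neither step.

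The closest construction we know is the PSPACE-hardness proof of Fried et al. [7, Theorem 1] for the CTP with dependent edges. There the traveler selects an assignment and then faces a two-way "exam", and we borrow this layout. Their exam asks for the parity of independent random bits, one per clause, which are seen through auxiliary observation edges. The prior has exponentially many worlds and is given by a Bayes network, so that reduction does not apply to listed priors. We activate at most one clause and ask only whether one is active. This needs only one more world than there are clauses, and no observation edges.

Using one hidden scenario per clause is also an established idea. We recall it from Papadimitriou and Tsitsiklis's work on unobserved Markov decision processes [8], and it appears for multi-environment processes in [9]. Chang and Amir [10] use a chain of binary choices with correlated failures to show that finding a most reliable fixed path is NP-hard. Our contribution is the combination of these ingredients with the extra world and the two doors, which makes them work for an adaptive traveler.

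## 3 Problem Statement

An instance of *discrete BTP* consists of:

- a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with weights $w(e)\ge 0$, a start $v_s$ and a goal $v_g$;
- a prior, given as a list of $N$ worlds $x:\mathcal E\to\{0,1\}$ with their probabilities;
- a budget $B$.

All numbers are rationals written in binary. Worlds of probability zero are dropped from the list.

One world $x$ is drawn from the prior and hidden from the traveler, who starts at $v_s$. At each step the traveler attempts an edge $e$ leaving its current vertex and observes $x(e)$. If $x(e)=1$, the edge is *valid*, and the traveler crosses it at cost $w(e)$. If $x(e)=0$, the traveler *collides*, pays $2w(e)$, and remains at the same vertex. This is the setting of [1, Theorem 1], where the blockage fraction is fixed at $\eta\equiv1$.

A *policy* is a tree whose internal nodes name the edge to attempt and whose branches correspond to observations. In every listed world it must end at a leaf with the traveler at $v_g$. The decision problem asks whether some policy has expected cost at most $B$.

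We use one published result [11, 12]: it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.

## 4 Analysis of BTP

### 4.1 Computational Complexity

**Theorem 1.** *Discrete BTP, with the prior given as an explicit list, is NP-complete. It is NP-hard even for acyclic graphs with weights in $\{0,1\}$, a uniform prior and $B=1$.*

*Proof.* **Membership in NP.** Deleting the nodes that no listed world visits makes any policy a finite tree with at most $N$ leaves. Among such trees of expected cost at most $B$, take one with the fewest nodes. The *state* of a node is the traveler's vertex together with the set of worlds that visit the node.

No node has the same state as a proper descendant. Otherwise we could replace its subtree by the descendant's subtree, which only removes attempts of nonnegative cost and gives a smaller policy. Along a root-to-leaf path the sets of worlds are nonempty and nested, so they take at most $N$ values. Each such path therefore has at most $N|\mathcal V|$ nodes, and the tree has at most $N^2|\mathcal V|$ nodes. A verifier runs this tree in each world, checks that it legally reaches $v_g$, and compares the expected cost with $B$.

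**NP-hardness.** Take a formula with variables $y_1,\dots,y_n$ and distinct clauses $C_1,\dots,C_m$, each viewed as a set of literals. We may assume that no clause contains both a literal and its negation. Form the layers

$$\{v_s\}\to\{y_1,\bar y_1\}\to\cdots\to\{y_n,\bar y_n\}\to\{a,b\}\to\{v_g\},$$

with an edge from every vertex of a layer to every vertex of the next. Call $a$ and $b$ the *doors*. Edges entering a door have weight 1, and all other edges have weight 0.

We describe a world by a set of *obstacle* vertices: an edge is invalid exactly when one of its ends is an obstacle. There are $m+1$ equally likely worlds,

$$O_0=\{b\},\qquad O_j=C_j\cup\{a\}\quad(1\le j\le m). \tag{1}$$

Set $B=1$. This instance can be built in polynomial time.

In every world the traveler pays 1 to enter a door, plus 2 for each collision with a door. A policy therefore meets the budget if and only if it collides with a door in no world. We show that such a policy exists if and only if the formula is satisfiable.

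Suppose the literals $\ell_1,\dots,\ell_n$, one per variable, form a satisfying assignment. For $i=1,\dots,n$, the traveler attempts to move to $\ell_i$. If it collides, it moves to the opposite literal, which cannot also be an obstacle. It then takes door $a$ if it has had no collision and door $b$ otherwise, and continues to $v_g$. In $O_0$ there is no collision. In $O_j$ with $j\ge1$ there is one, because $C_j$ contains some $\ell_i$. In both cases the chosen door is free.

Conversely, suppose a policy never collides with a door. In $O_0$ no literal is an obstacle, so the policy follows a path $v_s,\ell_1,\dots,\ell_n,a,v_g$ without any collision. If some clause $C_j$ contained none of the $\ell_i$, the policy would receive the same first $n$ observations in $O_j$. It would then attempt door $a$ and collide. Hence every clause contains some $\ell_i$, and the formula is satisfiable. □

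Every layer has a free vertex in every world. The traveler is thus never trapped, and the hardness comes entirely from the cost.

### 4.2 Undirected Graphs with Positive Weights

The proof of Theorem 1 is complete. We now check that the construction does not depend on free or irreversible moves. An undirected edge is modeled as two opposite edges with the same weight and, in every world, the same validity.

**Corollary 1.** *Discrete BTP, with an explicit and not necessarily uniform prior, is NP-complete on undirected graphs with positive integer weights.*

*Proof.* Membership follows from Theorem 1. For hardness, keep the layers and the worlds (1), and make every edge undirected. Let $M=2nm+1$. Edges between the doors and the preceding layer have weight $M$, and all other edges have weight 1. World $O_0$ has probability $M/(M+m)$, and each other world has probability $1/(M+m)$.

To reach the goal, the traveler must cross between each pair of consecutive layers, which costs $D=n+M+1$. Write the cost of a policy in $O_j$ as $D+\delta_j$, where $\delta_j$ is a nonnegative integer. With $B=D+2nm/(M+m)$, the policy meets the budget exactly when

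$$M\delta_0+\sum_{j=1}^m\delta_j\le 2nm=M-1. \tag{2}$$

If the formula is satisfiable, the policy from Theorem 1 has $\delta_0=0$ and $\delta_j\le 2n$ for $j\ge1$, so (2) holds.

Conversely, (2) forces $\delta_0=0$. Since all weights are positive, the policy follows a path $v_s,\ell_1,\dots,\ell_n,a,v_g$ in $O_0$ without any collision. If a clause $C_j$ contained none of the $\ell_i$, the policy would again collide with door $a$ in $O_j$. This gives $\delta_j\ge 2M$, contradicting (2). So the $\ell_i$ satisfy the formula. □

## 5 Conclusions

We gave a direct proof, from satisfiability, that discrete BTP with an explicit prior is NP-complete. In the constructed instances, a path distinguishes one designated world from all the others exactly when it is a satisfying assignment. As in [1], the proof of membership in NP uses the explicit list of worlds and the fixed blockage fraction. We make no claim about membership for factored priors or continuous contact locations.
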